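# Stability of queueing-inventory systems with reserved stock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markovian production-inventory system with one server, base stock control, lost sales and several customer classes with unbounded queues. Stock is rationed: a class is neither admitted nor served while the inventory is at or below its critical level. Without rationing, a load $\rho<1$ guarantees stability. We show that this fails under rationing and obtain the following results for a common service rate. With two critical levels and a constant replenishment rate, every non-idling discipline is stable if $\rho<2(\sqrt2-1)$, and this constant is sharp. With any number of critical levels, $\rho<1/2$ suffices. For admission probabilities that are nondecreasing in the stock, we determine the maximal stability region explicitly. It is attained by preemptive first-come-first-served among the classes above their critical level. With class-dependent service rates and several items, this rule is still stable for $\rho<1$. A preemptive priority order is then either stable for all $\rho<1$ or unstable for suitable rates of arbitrarily small load, and we determine which alternative holds.

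*MSC 2010 Subject Classification:* 60K25; 60J27; 90B05; 90B22

*Keywords:* queueing-inventory systems, stock rationing, priorities, ergodicity

## 1 Introduction

In a queueing-inventory system with lost sales, a stock-out stops arrivals and service at the same moment. In the basic models the two effects cancel, and the stability condition is that of the queue without inventory. Otten and Daduna [OD22] carried this principle over to two priority classes with unbounded queues. They proved that load $\rho<1$ implies ergodicity. In their model, low stock restricts the admission of ordinary customers, but those already admitted may use up the last item.

The purpose of rationing, however, is to keep the last items for the important customers. We ask whether the principle survives when the reserve is protected, so that each class has a stock-out level of its own. Every class is still admitted only when it can be served, and rationing only removes work. One might therefore expect $\rho<1$ to remain sufficient.

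It does not. Take two classes with arrival rates $0.45$, service rate $1$, replenishment rate $1$ and base stock level $2$. Give the first class preemptive priority and reserve the last item for it. Then the queue grows linearly (Remark 4). The ordinary class is often shut out by one of its own departures, when no priority customer is present. It is let in again by a replenishment, when priority customers may have gathered. So it meets more than its share of priority work.

We determine how much load is safe under every non-idling discipline, exactly for two critical levels and up to a constant factor for any number. We also identify a discipline which loses no capacity. These results assume a common service rate, and the exact constant assumes a constant replenishment rate.

Section 2 reviews earlier work and lists the results, and Section 3 defines the model. Section 4 treats a common service rate. Section 5 treats class-dependent rates and several items. Section 6 states what remains open.

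## 2 Related literature and own contributions

*Queueing-inventory systems with lost sales* are surveyed in [KSN21] and [SAM23]. For one customer class, Schwarz and coauthors [SSD+06] found product form distributions under the condition $\lambda<\mu$. Otten, Krenzler, Daduna and Kruse [OKDK20] study general environments which freeze the whole queue at once. The closest work is [OD22], where both classes are likewise frozen together. From it we take the framework, the use of cuts in the state space, and the idea of correcting the queue length by a function of the stock to obtain a Lyapunov function.

*Rationing by critical levels* is classical when service takes no time, see Ha [Ha97] and Isotupa [Iso15]. With lost sales no queue forms in these models, so stability is not an issue. For positive service times, Zhao and Lian [ZL11] study service rules for two classes under backordering. Baek, Dudina and Kim [BDK17] use a threshold rule in a system where only one class can queue.

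*General stability criteria* for two queues with a finite background process are given by Ozawa [Oza18], following Fayolle, Malyshev and Menshikov [FMM95]. They are expressed through stationary distributions of induced chains, which must be computed for each parameter set. Our load bounds are uniform in the inventory parameters.

*Scheduling with random connectivity* goes back to Tassiulas and Ephremides [TE93]. The role of decision epochs is studied in [SAJV24]. In these models the environment is autonomous and arrivals continue while a queue is disconnected. Here arrivals stop as well, and departures drive the environment.

*Instability below full load* is known for networks ([RS92], [Bra94]) and for parallel servers ([MP19], [AAJV19]). Stability under all non-idling disciplines is studied for fluid networks in [DV00]. In matching models, first-come-first-matched has the maximal stability region while priorities in general do not, see [MBM17]. Our system has one server, and each customer is served once.

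**Our main contributions** concern Poisson arrivals and exponential service and replenishment times. The first three assume a common service rate.

- For two critical levels and a constant replenishment rate, all non-idling disciplines are stable if $\rho<2(\sqrt2-1)\approx0.828$. The constant is sharp for every base stock level and reserve. With full admission, preemptive priority is unstable at some $\rho<1$ for every choice of these inventory parameters (Theorem 2).
- For any number of classes and critical levels, all non-idling disciplines are stable if $\rho<1/2$ (Theorem 5). The best constant is at most $4/5$ (Proposition 8).
- For admission probabilities that are nondecreasing in the stock, explicit inequalities decide whether any discipline is stable. If one is, then so is preemptive first-come-first-served (Theorem 6).
- For class-dependent service rates, several items and full admission, we decide for which reservation structures $\rho<1$ suffices under priorities and under non-preemptive service. In all other cases no positive load bound suffices (Theorem 9).

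To our knowledge these results are new, apart from the case of a single critical level. The number $2(\sqrt2-1)$ is also the utilisation bound of Liu and Layland [LL73] for two periodic real-time tasks. We know of no reduction between the two problems.

**Notations and Conventions:**

- $\mathbb N_0=\{0,1,2,\dots\}$, $x^+=\max(x,0)$, and $1_{\{\cdot\}}$ denotes an indicator.
- The symbol $\subset$ allows equality. An empty product equals $1$.
- For a generator $\mathbf Q$ and a function $V$, we call $\mathbf QV(z)=\sum_{z'}q(z,z')(V(z')-V(z))$ the drift of $V$ at $z$.

## 3 Description of the model

One server with unlimited waiting room serves classes $c=1,\dots,C$. Class $c$ arrives in a Poisson stream of rate $\lambda_c>0$. Service times are exponential with a common rate, which we take to be $1$ by choice of the time unit. The load is $\rho=\sum_c\lambda_c$.

Each departure removes one item from an inventory with base stock level $b$. At stock level $k<b$, one item is delivered at rate $\nu_k>0$. All underlying random variables are independent. We put
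$$w_k=\prod_{l=0}^{k-1}\nu_l,\qquad 0\le k\le b .$$

Class $c$ has a *critical level* $s_c\in\{0,\dots,b-1\}$, where $\min_c s_c=0$. The class is *open* at stock level $k$ if $k>s_c$. Only open classes are admitted or served. Rejected customers are lost, and admitted customers wait until they are served.

Admission may be randomised. We write $\lambda_c(k)$ for the rate of admissions at level $k$. We assume that $\lambda_c(k)$ is nondecreasing in $k$, vanishes for $k\le s_c$, and satisfies $\lambda_c(b)=\lambda_c$. *Full admission* means that $\lambda_c(k)=\lambda_c$ for all $k>s_c$.

**A Markovian description** uses states $z=(u,k,h)$. Here $u$ lists the classes of the customers present in order of arrival, $k$ is the stock, and $h$ is the class in service, with $h=0$ for an idle server. The transitions are:

- at rate $\lambda_c(k)$, the entry $c$ is appended to $u$;
- at rate $1_{\{h\ne0\}}$, the oldest customer of class $h$ leaves and $k$ decreases by one;
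- at rate $\nu_k$, if $k<b$, the stock increases by one.

**Definition 1.** A *discipline* chooses $h$ after each transition, as a possibly randomised function of the previous state and the transition. The choice is $0$ or an open class with a customer present. The discipline is *non-idling* if it chooses $0$ only when there is no alternative. *FCFS* is the discipline which always serves the oldest customer belonging to an open class.

We denote the resulting Markov process by $Z$ and its generator by $\mathbf Q$. We write $X_c$ for the number of class $c$ customers, $N=\sum_cX_c$ for their total, $Y$ for the stock and $H$ for the class in service.

Under a non-idling discipline, the empty state with full stock can be reached from every state. We then take as state space $E$ the set of states reachable from it. On $E$ the process is irreducible, its rates are bounded, and the sets $\{N\le n\}$ are finite. *Stable* means ergodic.

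**Discussion of the modelling assumptions**

**(1)** The model of [OD22] has $C=2$, $s_1=s_2=0$, preemptive priority, and $\lambda_2(k)=p\lambda_2$ for $0<k\le s$. For $p=0$ it differs from our model with $s_2=s$ in one respect: here waiting ordinary customers leave the last $s$ items untouched. With zero service time the two models coincide.

**(2)** The load $\rho$ counts rejected customers too. Hence the server is idle for at least a fraction $1-\rho$ of the time, even in the unstable systems below.

**(3)** FCFS interrupts a service only when a delivery opens a class with an older customer. Theorem 9 shows that such interruptions cannot be avoided in general.

## 4 Stability and load thresholds

We use two standard criteria. The first is [KY14, Proposition D.3]. For the second see [RS92] and [Dai95, Theorem 3.1].

**Proposition 1.** *Under a non-idling discipline, each of the following conditions implies that $Z$ is ergodic.*

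*(a) There are $\varepsilon>0$ and a function $V$, bounded below, with $\mathbf QV\le-\varepsilon$ outside a finite set.*

*(b) There is $T>0$ such that $\mathbb E_z[N(rT)]/r\to0$ as the number $r$ of customers in the initial state $z$ tends to infinity.*

If $V$ has bounded jumps, then
$$V(Z(t))-V(Z(0))-\int_0^t\mathbf QV(Z(v))\,dv \tag{1}$$
is a martingale with variance $O(t)$, and so it is almost surely $o(t)$. Suppose in addition that $\mathbf QV\ge\varepsilon>0$ everywhere and that $V\le K(1+N)$ for a constant $K$. Then $\liminf_{t\to\infty}N(t)/t>0$ almost surely. In this case we say that *the queue grows linearly*.

### 4.1 Ergodicity

**Theorem 2.** *Let $\nu_k=\nu$ for all $k<b$, and let the critical levels take exactly two values, $0$ and $s$. Call the corresponding customers privileged and ordinary, and let $\lambda$ and $\lambda'$ be their total arrival rates, so that $\rho=\lambda+\lambda'$.*

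*(a) $Z$ is ergodic under every non-idling discipline if $\lambda<1$ and*
$$\lambda'<\min\Big\{\frac{1-\lambda}{1+\lambda},\ \frac{2(1-\lambda)^2}{2-\lambda}\Big\}. \tag{2}$$
*This holds in particular if $\rho<2(\sqrt2-1)$.*

*For (b) and (c), assume full admission and a non-idling discipline which gives the privileged customers preemptive priority.*

*(b) For all $b,s,\nu$ and $\lambda<1$ there is $\lambda^*<1-\lambda$ such that the queue grows linearly whenever $\lambda'>\lambda^*$.*

*(c) For all $b,s$ and every $\rho>2(\sqrt2-1)$, the queue grows linearly if $\lambda=\sqrt2-1$ and $\nu$ is small enough.*

All three parts come from one test function, built from the Green function of a random walk. The constant comes from the following estimate, whose proof is given after that of the theorem.

**Lemma 3.** *Let $A,S,R$ be independent Poisson processes with rates $\lambda<1$, $1$ and $\nu$. Let $T=\inf\{t:S_t>A_t\}$. Then for all $\nu>0$ and $j\in\mathbb Z$,*
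$$\Gamma_j:=\mathbb E\int_0^T1_{\{R_t-S_t=j\}}\,dt\ \le\ \max\Big\{1,\frac1{2(1-\lambda)}\Big\}.$$

*Proof of Theorem 2.* ▶ *The Green function.* Consider the walk on $\mathbb Z^2$ with steps $(1,0)$, $(0,1)$ and $(-1,-1)$ at rates $\lambda$, $\nu$ and $1$. Stop it when it leaves the strip $\mathbb N_0\times\{1,\dots,b-1\}$. Let $g(n,k)$ be the expected time it spends with second coordinate $s$ when started at $(n,k)$, and put $g=0$ off the strip.

The function $g$ is bounded, because the second coordinate leaves $\{1,\dots,b-1\}$ in bounded mean time. On the strip, $g$ is positive and satisfies
$$(\lambda+\nu+1)g(n,k)=1_{\{k=s\}}+\lambda g(n+1,k)+\nu g(n,k+1)+g(n-1,k-1). \tag{3}$$
Started at $(0,k)$, the walk is $(A-S,\,k+R-S)$, and it is stopped no later than $T$. Hence Lemma 3 gives
$$\kappa:=1+\lambda\max_kg(0,k)\le\max\Big\{1+\lambda,\ \frac{2-\lambda}{2(1-\lambda)}\Big\}. \tag{4}$$
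The first sojourn at level $s$ gives $g(0,s)\ge1/(1+\nu)$.

▶ *The test function.* For $n\ge0$ define
$$\begin{aligned}\chi(n,k)&=1_{\{k>s\}}+\nu g(n,k)-g(n-1,k-1), &&1\le k\le b,\\ \psi(n,k)&=g(n-1,k)-\lambda g(n,k), &&0\le k\le b,\end{aligned}$$
and $\chi(n,0)=\chi(n,1)$. Note that $\psi(n,0)=\psi(n,b)=0$. We have
$$\chi(n,k+1)-\chi(n,k)=\psi(n+1,k)-\psi(n,k),\qquad 0\le k<b .$$
For $k=0$ both sides vanish, and for $k\ge1$ this is (3). So there is a function $\varphi$ on $\mathbb N_0\times\{0,\dots,b\}$ with
$$\varphi(n+1,k)-\varphi(n,k)=\chi(n,k),\qquad \varphi(n,k+1)-\varphi(n,k)=\psi(n,k).$$
For $0\le k<b$ we extend the definitions by
$$\chi(-1,k)=1_{\{k\ge s\}}+\lambda g(0,k),\qquad\varphi(-1,k)=\varphi(0,k)-\chi(-1,k).$$

For $n\ge0$ and $1\le k\le b$ the definitions give
$$\begin{aligned}\lambda\chi(n,k)+\nu\psi(n,k)&=\lambda1_{\{k>s\}}+\nu g(n-1,k)-\lambda g(n-1,k-1),\\ \varphi(n,k)-\varphi(n-1,k-1)&=1_{\{k>s\}}+\nu g(n-1,k)-\lambda g(n-1,k-1).\end{aligned} \tag{5}$$
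To check the second line, write its left side as $\chi(n-1,k)+\psi(n-1,k-1)$ if $n\ge1$, and as $\psi(0,k-1)+\chi(-1,k-1)$ if $n=0$. Subtracting the two lines yields
$$\lambda\chi(n,k)+\nu\psi(n,k)+\varphi(n-1,k-1)-\varphi(n,k)=-(1-\lambda)1_{\{k>s\}}. \tag{6}$$

▶ *A maximum principle.* Subtract (6) at $n$ from (6) at $n+1$. This gives
$$\lambda[\chi(n+1,k)-\chi(n,k)]+\nu1_{\{k<b\}}[\chi(n,k+1)-\chi(n,k)]+[\chi(n-1,k-1)-\chi(n,k)]=0 .$$
Modify the walk by suppressing upward steps at level $b$ and by identifying $(n,0)$ with $(n,1)$ for $n\ge0$. The bounded function $\chi$ is harmonic for this walk until the first coordinate reaches $-1$. That happens almost surely, since $\lambda<1$. The boundary values $\chi(-1,k)$ lie in $[0,\kappa]$. Therefore
$$0\le\chi\le\kappa. \tag{7}$$

▶ *The drift.* Let $n$ and $n'$ be the numbers of privileged and ordinary customers. For $a>0$ put
$$V_a=\varphi(n,k)+an',\qquad \delta_a=a\lambda'-(1-\lambda).$$
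The function $V_a$ has bounded jumps, is bounded below by (7), and is at most a constant times $1+N$. Under full admission and a non-idling discipline, (5) and (6) give
$$\mathbf QV_a=\begin{cases}0,&k\le s,\\ \delta_a,&k>s,\text{ a privileged customer is served},\\ \delta_a+\chi(n-1,k-1)-a,&k>s,\text{ an ordinary customer is served},\\ \delta_a+1,&k>s,\ N=0.\end{cases} \tag{8}$$
Since $\chi\ge0$, lower admission rates can only lower the drift.

Let $m(k)$ be the mean passage time from $k$ to $b$ of the birth-death process on $\{0,\dots,b\}$ with birth rate $\nu$ and death rate $1$. The function $m$ is decreasing. So, whether the server works or not,
$$\mathbf Qm\le-1\quad(k<b),\qquad \mathbf Qm\le m(b-1)\quad(k=b). \tag{9}$$

▶ *Part (a).* Take $a=\kappa$. By (2) and (4) we have $\delta_\kappa<0$. By (7) and (8), $\mathbf QV_\kappa\le\delta_\kappa1_{\{k>s\}}$ whenever $N>0$. By (9), Proposition 1(a) applies to $V_\kappa+\eta m$ for small $\eta>0$.

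For the last assertion of (a), note that
$$\lambda+\frac{1-\lambda}{1+\lambda}=(1+\lambda)+\frac2{1+\lambda}-2,\qquad \lambda+\frac{2(1-\lambda)^2}{2-\lambda}=(2-\lambda)+\frac2{2-\lambda}-2 .$$
Both expressions are at least $2\sqrt2-2$.

▶ *Part (b).* Take $a=1+\lambda\min_{s\le k<b}g(0,k)>1$ and $\lambda^*=(1-\lambda)/a$. Ordinary customers are served only if $n=0$ and $k>s$, and then $\chi(-1,k-1)\ge a$. Hence $\mathbf QV_a\ge\delta_a1_{\{k>s\}}$ everywhere. If $\lambda'>\lambda^*$, then $\delta_a>0$. By (9), the drift of $V_a-\eta m$ then has a positive lower bound for small $\eta>0$.

▶ *Part (c).* Take $a=1+\lambda/(1+\nu)$ and $U=V_a-(k-s-1)^+$. The term $\chi(-1,k-1)-a$ in (8) is nonnegative for $k=s+1$. For $k>s+1$ it is at least $-1$, and a departure then raises $-(k-s-1)^+$ by one. Deliveries contribute at least $-\nu1_{\{k>s\}}$ to the drift of this correction. Thus
$$\mathbf QU\ge(\delta_a-\nu)1_{\{k>s\}} .$$
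For $\lambda=\sqrt2-1$ and $\nu\to0$, the constant $\delta_a-\nu$ tends to $\sqrt2\,(\rho-2(\sqrt2-1))>0$. We conclude with $U-\eta m$ as in (b). ∎

*Proof of Lemma 3.* The time $T$ is an $M/M/1$ busy period, so $\sum_j\Gamma_j=\mathbb ET=1/(1-\lambda)$.

▶ *The maximum is at $j=0$.* A sojourn of $R-S$ at $j\ne0$ is entered from a neighbouring point and has mean length $1/(1+\nu)$. Hence $(1+\nu)\Gamma_j\le\nu\Gamma_{j-1}+\Gamma_{j+1}$. If the summable sequence $(\Gamma_j)$ is maximal at some $j\neq0$, it is therefore maximal at both neighbours. So it is maximal at $0$.

▶ *The case $\lambda=1/2$.* Put $q=1/(1+\nu)$, $p=1-q$ and $\gamma_i=\mathbb E\int_0^T1_{\{R_t=S_t=i\}}dt$. Since $\gamma_0=q$, we must show that $\sum_{i\ge1}\gamma_i\le p$.

By the ballot theorem, $P(T>t\mid A_t=a,S_t=i)=(a+1-i)^+/(a+1)$. Averaging over the Poisson variable $A_t$ gives
$$P(T>t\mid S_t=i)=\frac{\mathbb E(A_t-i)^+}{\lambda t}.$$
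Let $\tau_{2i}$ be a sum of $2i$ independent unit exponentials, independent of $A$. For $i\ge1$ we obtain
$$\gamma_i=\int_0^\infty\frac{\nu^it^{2i}}{(i!)^2}e^{-(1+\nu)t}\,\frac{2\,\mathbb E(A_t-i)^+}{t}\,dt=\binom{2i}{i}(pq)^ie_i(q),\qquad e_i(q):=\mathbb E\Big(\frac{A_{q\tau_{2i}}}{i}-1\Big)^+ .$$

The variable $A_{q\tau_{2i}}/i$ is the mean of $i$ independent copies of $A_{q\tau_2}$. By Jensen's inequality, $e_i$ is nonincreasing in $i$. Each $e_i$ is increasing and convex in $q$, because $\frac d{dt}\mathbb E(A_t-i)^+=\lambda P(A_t\ge i)$ is positive and increasing.

Moreover, $A_{q\tau_{2i}}$ is a sum of $2i$ independent geometric variables, each with mean $q/2$ and mass $v=2/(2+q)$ at zero. Therefore
$$e_1=q-1+v^2,\qquad e_2=q-1+v^4(3-2v),$$
and in particular
$$e_1(\tfrac23)=\tfrac{11}{48}<\tfrac5{21},\quad e_1(1)=\tfrac49<\tfrac{10}{21},\quad e_2(\tfrac23)=\tfrac{217}{1536}<\tfrac17,\quad e_2(1)=\tfrac{80}{243}<\tfrac13 .$$

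Suppose that $q\ge2/3$. Convexity gives $e_1\le(15q-5)/21$ and $e_i\le(12q-5)/21$ for $i\ge2$. Since $\sum_{i\ge1}\binom{2i}i(pq)^i=2p/(2q-1)$, we get
$$\frac1p\sum_{i\ge1}\gamma_i\le\frac{2q^2}7+\frac47+\frac2{21(2q-1)} .$$
The right side is convex on $[2/3,1]$, with endpoint values $62/63$ and $20/21$. So it is less than $1$.

Suppose that $q\le2/3$, so that $p\ge1/3$. Then $\gamma_1\le2p\cdot\frac23\cdot\frac{11}{48}=\frac{11}{36}p$. The expected times before $T$ with $S_t=0$ and with $S_t=1$ are $1$ and $1/3$. As $\mathbb ET=2$, the expected time with $S_t\ge2$ is $2/3$. For $i\ge2$, Stirling's bound gives $P(R_t=i)\le i^ie^{-i}/i!\le(2\pi i)^{-1/2}<1/3$. Since $R$ is independent of $(A,S)$,
$$\sum_{i\ge2}\gamma_i\le\tfrac29\le\tfrac23p .$$
Altogether $\sum_{i\ge1}\gamma_i\le\frac{35}{36}p$. This proves $\Gamma_j\le1$ for $\lambda=1/2$ and all $j$.

▶ *Other values of $\lambda$.* Removing arrivals shortens $T$, which settles $\lambda<1/2$.

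For $\lambda>1/2$, write $A=A'+A''$ with independent Poisson processes, where $A'$ has rate $1/2$. Let $\sigma_l=\inf\{t:S_t-A'_t=l\}$ for $l\in\mathbb N_0$. For $t<T$ we have $S_t-A'_t\le A''_T$, whereas $S_T-A'_T=A''_T+1$. Thus $T$ is one of the $\sigma_l$, and $[0,T)$ is the union of the intervals $[\sigma_l,\sigma_{l+1})$ with $\sigma_l<T$.

Given the past at $\sigma_l$, such an interval has mean length $2$. By the previous case it contributes at most $1$ to $\Gamma_j$, whatever the value of $R-S$ at its start. Hence $\Gamma_j\le\sum_lP(\sigma_l<T)=\mathbb ET/2$. ∎

**Remark 4.** For $b=2$ and $s=1$ we have $g(n,1)=1/(1+\nu)$, and the values of $a$ in parts (a) and (b) agree. With full admission, the priority system is therefore ergodic if
$$\lambda'<(1-\lambda)\,\frac{1+\nu}{1+\nu+\lambda},$$
and its queue grows linearly if the reverse strict inequality holds. For $\lambda=0.45$ and $\nu=1$ the right side is $22/49<0.45$. This is the example of Section 1.

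We now allow arbitrary critical levels and arbitrary rates $\nu_k$. Further levels can lower the threshold (Proposition 8), but they cannot drive it to zero.

**Theorem 5.** *In the model of Section 3, if $\rho<1/2$, then $Z$ is ergodic under every non-idling discipline.*

The next theorem shows that the loss of capacity is caused entirely by the discipline. For $s\in\{s_1,\dots,s_C\}$ put
$$\Delta(s)=\sum_{k=s+1}^bw_k\Big(\sum_{c:\,s_c\ge s}\lambda_c(k)-1\Big).$$

**Theorem 6.** *In the model of Section 3 the following hold.*

*(a) If $\Delta(s_c)<0$ for all $c$, then $Z$ is ergodic under FCFS. In particular this holds if $\rho<1$.*

*(b) If $\Delta(s_c)\ge0$ for some $c$, then $Z$ has no stationary distribution under any discipline, idling or not. If $\Delta(s_c)>0$ for some $c$, the queue grows linearly under every discipline.*

If all $s_c$ vanish, then $(N,Y)$ is the same quasi-birth-death process under every non-idling discipline, and $\Delta(0)<0$ is its classical mean drift condition [LR99]. This case covers the model of [OD22] and confirms that their condition is not necessary for $p<1$. The new content of Theorem 6 is the case of several critical levels. Both theorems are proved in the next subsection.

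### 4.2 Balance properties of the congested system

Cut equations are usually derived from a stationary distribution. We need them before ergodicity is known, and we obtain them from fluid limits in the sense of [RS92] and [Dai95].

Fix a non-idling discipline and a sequence of initial states with $N(0)=r\to\infty$. Each proof below uses finitely many events. They are described by the state, enlarged if necessary by finitely many indicator variables. Each proof also uses finitely many martingales. These are of the form (1), or are compensated counts of admissions or departures made while one of the events holds. All have variance $O(t)$.

Scale time and space by $r$. By Doob's inequality and the Borel-Cantelli lemma, there is a subsequence along which all scaled martingales tend to zero almost surely and locally uniformly. Fix a sample point with this property. By the Arzelà-Ascoli theorem, every subsequence has a further one along which the functions $X_c(rt)/r$ and the scaled occupation times of the events converge locally uniformly to Lipschitz functions. We call such a limit a *fluid limit* and write $x_c(t)$ for the limit of $X_c(rt)/r$.

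A time $t>0$ is *regular* if all limit functions are differentiable there. Almost every time is regular. At a regular time, let $\langle F\rangle$ be the derivative of the limiting occupation time of the event $F$, and put
$$\theta_k=\langle Y=k\rangle,\qquad d_k=\langle Y=k,\,H\ne0\rangle,\qquad B=\{c:x_c(t)>0\}.$$

**Lemma 7.** *At every regular time the following hold.*

*(i) $\dot x_c=\sum_k\lambda_c(k)\theta_k-\langle H=c\rangle$. If $c\notin B$, then $\dot x_c=0$. If $c\in B$, then $d_k=\theta_k$ for all $k>s_c$.*

*(ii) If the drift of a bounded function is at most $\sum_ia_i1_{F_i}$, then $\sum_ia_i\langle F_i\rangle\ge0$.*

*(iii) $d_k=\nu_{k-1}\theta_{k-1}$ for $1\le k\le b$, and $\theta_b\ge\theta_*:=w_b/\sum_kw_k$.*

*Moreover:*

*(iv) Suppose that there is $\varepsilon>0$ such that $\sum_c\dot x_c\le-\varepsilon$ in every fluid limit, at every regular time with $B\ne\emptyset$. Then $Z$ is ergodic.*

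*Proof.* The formula in (i) is the limit of (1) for $V=X_c$. A nonnegative function has derivative zero at an interior zero where it is differentiable. If $c\in B$, then for large $r$ class $c$ is present throughout a scaled neighbourhood of $t$. So the server works there whenever $Y>s_c$.

Statement (ii) is the limit of (1), since a bounded function vanishes under the scaling. Applying it to $\pm1_{\{Y\ge k\}}$ gives the equation in (iii). As $d_k\le\theta_k$, the ratio $\theta_k/w_k$ is nondecreasing in $k$. Together with $\sum_k\theta_k=1$, this gives the bound on $\theta_b$.

In (iv), every fluid limit has $\sum_cx_c(0)=1$ and so vanishes at $T=1/\varepsilon$. Hence $N(rT)/r\to0$ in probability. These variables are uniformly integrable, because $N(rT)$ is at most $r$ plus a Poisson variable of mean $\rho rT$. Proposition 1(b) applies. ∎

*Proof of Theorem 5.* Consider a regular time with $B\ne\emptyset$. Put $s=\min_{c\in B}s_c$ and $\gamma=-\sum_c\dot x_c$. Let $\Lambda_k=\sum_{c:\,s_c<k}\lambda_c$ be the total arrival rate of the classes open at level $k$. Define
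$$D_k=\sum_{l\ge k}d_l,\qquad G_k=\sum_{l\ge k}\big[(1-\Lambda_l)d_l-\Lambda_l\theta_l\big].$$
We prove by induction that
$$G_k\le\gamma,\qquad 1\le k\le s+1. \tag{10}$$
This suffices. Indeed, $d_l=\theta_l$ for $l>s$, so $\gamma\ge G_{s+1}\ge(1-2\rho)\theta_*$, and Lemma 7(iv) applies.

By Lemma 7(i) we have $D_1\le\gamma+\sum_l\Lambda_l\theta_l$, which gives (10) for $k=1$.

Let $2\le k\le s+1$ and suppose that $G_{k-1}\le\gamma$. If the summand with index $k-1$ is positive, then $G_k\le G_{k-1}\le\gamma$. So we may assume that
$$(1-\Lambda_{k-1})d_{k-1}\le\Lambda_{k-1}\theta_{k-1}. \tag{11}$$

Call a class *inner* if it is open at level $k-1$, and *outer* otherwise. No inner class belongs to $B$. We introduce an indicator $I$. It is set to $1$ when $Y$ jumps from $k-1$ to $k$ while an inner customer is present. It is reset to $0$ as soon as $Y=k-1$ or no inner customer is present. Initially, $I=1$ exactly if $Y\ge k$ and an inner customer is present. Put $\iota=\langle I=1\rangle$.

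▶ *First, we bound $\iota$.* Let $M(l)$ be the mean passage time from $l\ge k-1$ down to $k-1$ for the birth-death process with birth rates $\nu_l$ $(l<b)$ and death rate $1$. Then $M(k)=\sum_{l\ge k}w_l/w_k$.

While $I=1$ the server works, so the drift of $I\cdot M(Y)$ is at most $-1$. While $I=0$ this drift equals $\nu_{k-1}M(k)1_{\{Y=k-1,\,H\ne0\}}$. By Lemma 7(ii),
$$\iota\le\nu_{k-1}M(k)\,d_{k-1}.$$
Further, $d_{l+1}=\nu_l\theta_l\ge\nu_ld_l$, which gives $M(k)d_k\le D_k$. Using (11) we obtain
$$(1-\Lambda_{k-1})\,\iota\le\Lambda_{k-1}M(k)\,\nu_{k-1}\theta_{k-1}=\Lambda_{k-1}M(k)\,d_k\le\sum_{l\ge k}\Lambda_ld_l. \tag{12}$$

▶ *Second, we split the work $D_k$ into three parts.*

- Outer classes are admitted only at levels $l\ge k$, at total rate at most $\Lambda_l-\Lambda_{k-1}$. By Lemma 7(i), their service accounts for at most $\gamma+\sum_{l\ge k}(\Lambda_l-\Lambda_{k-1})\theta_l$.
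- Service of inner classes while $I=1$ accounts for at most $\iota$.
- It remains to consider service of inner classes during $F=\{Y\ge k,\,I=0\}$. No inner customer is present when $F$ is entered. So every inner customer who departs during $F$ was admitted during $F$. On an interval $[rt,r(t+\eta)]$, the number of these departures exceeds the number of these admissions by at most the number of inner customers present at time $rt$, which is $o(r)$. This part therefore accounts for at most $\Lambda_{k-1}\langle F\rangle=\Lambda_{k-1}\big(\sum_{l\ge k}\theta_l-\iota\big)$.

Adding the three bounds gives
$$D_k\le\gamma+\sum_{l\ge k}\Lambda_l\theta_l+(1-\Lambda_{k-1})\,\iota .$$
By (12), this implies $G_k\le\gamma$. ∎

*Proof of Theorem 6.* ▶ *Part (a).* Consider a regular time $t$ with $B\ne\emptyset$, and put $s=\min_{c\in B}s_c$. For small $\eta>0$ and large $r$, each class in $B$ has a customer who is present throughout $[rt,r(t+\eta)]$.

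Whenever $Y>s$ in this interval, one of these classes is open. So FCFS serves a customer who was present at time $rt$. Only $o(r)$ such customers belong to classes outside $B$. Hence $\langle Y>s,\,H\notin B\rangle=0$.

By Lemma 7(i) and (iii), $\theta_k=\theta_bw_k/w_b$ for $k>s$. Consequently
$$\sum_c\dot x_c=\sum_{k>s}\theta_k\Big(\sum_{c\in B}\lambda_c(k)-1\Big)\le\frac{\theta_b}{w_b}\Delta(s)\le\frac{\theta_*}{w_b}\max_c\Delta(s_c)<0,$$
and Lemma 7(iv) applies.

▶ *Part (b).* Let $s$ be a critical level with $\Delta(s)\ge0$. Put
$$f(k)=\sum_{c:\,s_c\ge s}\lambda_c(k)-1_{\{k>s\}},\qquad\delta=\frac{\Delta(s)}{\sum_kw_k},\qquad \Phi_k=\sum_{l\ge k}w_l\,(f(l)-\delta).$$
Then $\Phi_0=\Phi_{b+1}=0$. The sequence $f(k)-\delta$ is nonpositive for $k\le s$ and nondecreasing for $k>s$. So its positive terms come last, and $\Phi_k\ge0$ for all $k$.

Define $V=\sum_{c:\,s_c\ge s}X_c+\sum_{l=1}^{Y}\Phi_l/w_l$. At stock level $k$, under any discipline,
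$$\mathbf QV\ge f(k)+\frac{\Phi_{k+1}-\Phi_k}{w_k}=\delta .$$
If $\delta>0$, the queue grows linearly.

For any $\delta\ge0$, suppose that a stationary distribution exists. Then there is a positive recurrent class. On this class $V$ attains its minimum, at $z$ say. Deliveries followed by admissions lead from $z$ to a state $z'$ with $V(z')>V(z)$. The passage time from $z'$ to $z$ has finite mean. Optional stopping in (1) gives $V(z)\ge V(z')$, a contradiction. ∎

Stationary cut equations show that the restriction to two critical levels in Theorem 2 is needed.

**Proposition 8.** *Let $C=b=3$, $s_c=c-1$, $\nu_k=\nu$ and $\lambda_c=4/15$, so that $\rho=4/5$. Assume full admission and preemptive priority in the order $1,2,3$. Then $Z$ is not ergodic if $\nu$ is small enough.*

*Proof.* Suppose that $Z$ is ergodic along a sequence $\nu\to0$. Let $P$ be the stationary law, and put $x=4/15$, $\pi_k=P(Y=k)$ and $u_k=P(H\ne0\mid Y=k)$.

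The cut between levels $k-1$ and $k$ gives $u_k\pi_k=\nu\pi_{k-1}$. The cut around $\{Y=k,X_1>0\}$ gives $u_k\ge x/(1+x+\nu)$ for $k\ge1$. Hence $\pi_k=O(\nu)\pi_{k-1}$.

Admissions and departures of class $k$ balance, so $P(H=k)=xP(Y\ge k)$. Therefore $P(H=k\mid Y=k)=x+O(\nu)$, and in particular $u_1\to x$.

For $k=2,3$, take the cut around $\{Y=k,\,X_1=\dots=X_{k-1}=0\}$ and divide by $\pi_k$. This gives
$$u_k(1-u_{k-1})=(k-1)x\,(1-u_k+x)+x+O(\nu).$$
Thus $u_2\to2x+x^2$ and $u_3\to(3x+2x^2)/(1-x^2)=212/209>1$, which is impossible. ∎

## 5 The case of class-dependent service rates

Class $c$ now has service rate $\mu_c$, and the load is $\rho=\sum_c\lambda_c/\mu_c$. We also allow several items $j=1,\dots,J$. Item $j$ has stock $Y_j$ and base stock level $b_j$, and it is delivered at rate $\nu_j>0$ while $Y_j<b_j$.

A departure of class $c$ consumes one unit of each item in a nonempty set $J_c$. The class is open when $Y=(Y_1,\dots,Y_J)$ lies in
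$$O_c=\Big\{y\in\prod_j\{0,\dots,b_j\}:\ y_j>s_{cj}\text{ for all }j\in J_c\Big\},\qquad 0\le s_{cj}<b_j .$$
We assume full admission. This setting includes products which share the server but have separate inventories and no rationing. Disciplines are defined as before. A discipline is *non-preemptive* if a class in service stays in service until the next departure.

**Theorem 9.** *Fix the sets $J_c$ and the parameters $b_j$, $s_{cj}$ and $\nu_j$.*

*(a) FCFS is ergodic whenever $\rho<1$.*

*(b) Consider non-idling preemptive priority in the order $1,\dots,C$. If $O_1\subset\dots\subset O_C$, it is ergodic whenever $\rho<1$. Otherwise, for every $\varepsilon>0$ there are arrival and service rates with $\rho<\varepsilon$ such that*
$$\liminf_{t\to\infty}\mathbb E N(t)/t>0\quad\text{from every initial state.} \tag{13}$$

*(c) If all $O_c$ coincide, every non-idling discipline is ergodic whenever $\rho<1$. Otherwise, for every $\varepsilon>0$ there are arrival and service rates with $\rho<\varepsilon$ such that (13) holds under every non-preemptive discipline.*

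Property (13) excludes a stationary distribution, since the variables $N(t)/t$, $t\ge1$, are uniformly integrable. For a single item, the inclusions in (b) fail exactly when some class has both a higher service priority and a lower critical level than another.

*Proof.* ▶ *Ergodicity.* Fluid limits are constructed as in Section 4.2, and now
$$\dot x_c=\lambda_c\langle Y\in O_c\rangle-\mu_c\langle H=c\rangle .$$
The proof of Lemma 7(iv) applies equally to $W=\sum_cx_c/\mu_c$.

Let $\mathbf b=(b_1,\dots,b_J)$, and let $y'$ arise from $y$ by one delivery of item $j$. The argument of Lemma 7(ii), applied to $-1_{\{Y=y'\}}$, gives
$$\nu_j\langle Y=y\rangle\le\Big(\max_c\mu_c+\sum_i\nu_i\Big)\langle Y=y'\rangle .$$
Hence $\langle Y=\mathbf b\rangle\ge\theta_*$ for a constant $\theta_*>0$.

At a regular time with $B\neq\emptyset$ we choose a set of classes $B'\supset B$ such that $\langle Y\in O,\,H\notin B'\rangle=0$, where $O=\bigcup_{c\in B'}O_c$.

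- In (a), take $B'=B$ and argue as in the proof of Theorem 6(a).
- In (b), take $B'=\{1,\dots,\max B\}$. Then $O=O_{\max B}$, and the priority rule gives the claim.
- In (c), take all classes.

Since $\dot x_c=0$ outside $B'$ and $\mathbf b\in O$, we obtain $\dot W\le(\rho-1)\langle Y\in O\rangle\le-(1-\rho)\theta_*$ in each case.

▶ *Instability.* In the remaining cases there are classes $c$ and $d$ with $O_c\not\subset O_d$, and in (b) we can take $c<d$. For the disciplines in question we then have:

> (∗) After any time at which class $c$ is in service, class $d$ is not served before the next departure.

Since $O_c\not\subset O_d$, there is an item $j\in J_d$ such that $j\notin J_c$ or $s_{cj}<s_{dj}$.

Give all classes except $d$ the service rate $1$ and the arrival rate $\varepsilon/(2C)$. Put $\mu_d=2C\lambda_d/\varepsilon$, so that $\rho=\varepsilon/2$ for every $\lambda_d$. Construct the system from independent Poisson clocks, with one service clock per class and one delivery clock per item. Rings which cannot be used are ignored. The constants $\delta$ and $\delta'$ below depend neither on $\lambda_d$ nor on the discipline.

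*Class $c$ is open for a positive fraction of the time.* Split an interval of length $L=4b_j+3$ into one unit of time followed by $2b_j+1$ blocks of length $2$. With a probability $\delta>0$, all of the following occur:

- no service clock rings, except possibly that of class $d$;
- the clock of item $j$ rings exactly $b_j$ times, all in the first unit of time;
- in the first half of every block, the clock of each item $i\ne j$ rings at least $b_i$ times.

On this event only class $d$ departs. Each departure uses a unit of item $j$, so there are at most $2b_j$ departures, and some block contains none. After the first unit of time we have $Y_j\ge s_{dj}$, because class $d$ cannot lower $Y_j$ below this level. In the second half of a block without departures, all other items are at their base stock levels. So class $c$ is open there.

Let $\tau(t)=\int_0^tP(H(v)=c)\,dv$. Counting admissions and departures of class $c$ gives
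$$\mathbb EX_c(t)\ge\lambda_c\delta\,(t/L-1)-\tau(t). \tag{14}$$

*Serving class $c$ lets class $d$ in.* Suppose that $H(v)=c$. With a probability $\delta'>0$, during $[v,v+1]$ no service clock rings except possibly that of class $d$, and the clock of each item $i$ rings at least $b_i$ times. By (∗) there is then no departure, so $Y(v+1)=\mathbf b$ and class $d$ is open.

The expected number of departures of class $d$ up to time $t$ is at most $b_j+\nu_jt$. Therefore
$$\mathbb EX_d(t)\ge\lambda_d\delta'\,(\tau(t)-1)-b_j-\nu_jt. \tag{15}$$
Eliminating $\tau(t)$ from (14) and (15) gives
$$\mathbb EX_c(t)+\frac{\mathbb EX_d(t)}{\lambda_d\delta'}\ge\Big(\frac{\lambda_c\delta}{L}-\frac{\nu_j}{\lambda_d\delta'}\Big)t-O(1).$$
For large $\lambda_d$ the coefficient of $t$ is positive, which proves (13). ∎

## 6 Conclusion

When customer classes run out of stock at different times, lost arrivals need not compensate for lost service. For a common service rate, two critical levels and a constant replenishment rate, the load threshold for stability under all non-idling disciplines is exactly $2(\sqrt2-1)$. FCFS avoids the loss. It has the maximal stability region in the model of Section 3, and it is stable for $\rho<1$ in the model of Section 5.

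Several questions remain open. For arbitrarily many critical levels we have only located the threshold in $[1/2,4/5]$. We do not know whether the second term in (2) can be omitted. We have not computed the stationary distribution, for which [OD22] also asks.

## References

[AAJV19] E. Anton, U. Ayesta, M. Jonckheere, and I.M. Verloop. On the stability of redundancy models. arXiv:1903.04414, 2019.

[BDK17] J.W. Baek, O.S. Dudina, and C.S. Kim. A queueing system with heterogeneous impatient customers and consumable additional items. *International Journal of Applied Mathematics and Computer Science*, 27:367–384, 2017.

[Bra94] M. Bramson. Instability of FIFO queueing networks with quick service times. *Annals of Applied Probability*, 4:693–718, 1994.

[Dai95] J.G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability*, 5:49–77, 1995.

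[DV00] J.G. Dai and J.H. Vande Vate. The stability of two-station multitype fluid networks. *Operations Research*, 48:721–744, 2000.

[FMM95] G. Fayolle, V.A. Malyshev, and M.V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[Ha97] A.Y. Ha. Inventory rationing in a make-to-stock production system with several demand classes and lost sales. *Management Science*, 43:1093–1103, 1997.

[Iso15] K.P.S. Isotupa. Cost analysis of an $(S-1,S)$ inventory system with two demand classes and rationing. *Annals of Operations Research*, 233:411–421, 2015.

[KSN21] A. Krishnamoorthy, D. Shajin, and V.C. Narayanan. Inventory with positive service time: a survey. In V. Anisimov and N. Limnios, editors, *Queueing Theory 2*, pages 201–237. Wiley, 2021.

[KY14] F.P. Kelly and E. Yudovina. *Stochastic Networks*. Cambridge University Press, 2014.

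[LL73] C.L. Liu and J.W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *Journal of the ACM*, 20:46–61, 1973.

[LR99] G. Latouche and V. Ramaswami. *Introduction to Matrix Analytic Methods in Stochastic Modeling*. SIAM, 1999.

[MBM17] P. Moyal, A. Bušić, and J. Mairesse. A product form for the general stochastic matching model. arXiv:1711.02620, 2017.

[MP19] P. Moyal and O. Perry. Stability of parallel server systems. arXiv:1904.10331, 2019.

[OD22] S. Otten and H. Daduna. Stability of queueing-inventory systems with different priorities. arXiv:2209.08957, 2022.

[OKDK20] S. Otten, R. Krenzler, H. Daduna, and K. Kruse. Queues in a random environment. arXiv:2006.15712, 2020.

[Oza18] T. Ozawa. Stability condition of a two-dimensional QBD process and its application to estimation of efficiency for two-queue models. arXiv:1808.06319, 2018.

[RS92] A.N. Rybko and A.L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission*, 28:199–220, 1992.

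[SAJV24] N. Soprano-Loto, U. Ayesta, M. Jonckheere, and I.M. Verloop. Decision-epoch matters: unveiling its impact on the stability of scheduling with randomly varying connectivity. arXiv:2403.18686, 2024.

[SAM23] K. Salini, P.S. Arya, and R. Manikandan. Queueing-inventory systems: a survey. arXiv:2308.06518, 2023.

[SSD+06] M. Schwarz, C. Sauer, H. Daduna, R. Kulik, and R. Szekli. $M/M/1$ queueing systems with inventory. *Queueing Systems*, 54:55–78, 2006.

[TE93] L. Tassiulas and A. Ephremides. Dynamic server allocation to parallel queues with randomly varying connectivity. *IEEE Transactions on Information Theory*, 39:466–478, 1993.

[ZL11] N. Zhao and Z. Lian. A queueing-inventory system with two classes of customers. *International Journal of Production Economics*, 129:225–231, 2011.
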